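\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\omitted}{\mathrm{omit}}
\newcommand{\normal}{\mathrm{Normal}}
\newcommand{\leb}{\mathrm{Leb}}

\title{Why Double Machine Learning Needs the Treatment Equation:\\ Lower Bounds for Arbitrary Single-Equation Criteria with Very Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double machine learning models the treatment $D$ as well as the outcome $Y$ because familiar single-equation methods are biased. We ask whether a better learner could do without the second equation. Our results cover every criterion that scores a candidate effect $t$ using only $Y-tD$ and the controls, however the score is computed. Suppose that $s$ confounders lie among $p$ iid controls, that $p$ exceeds a fixed power of the sample size $n$, and that the residuals carry too little information to locate the confounders. We show that the criterion then ranks two candidate effects as it would if the confounders were missing from the dataset. The same holds for tests that use $D$ through a low-degree polynomial. In sparse linear models with a Gaussian treatment ($s\log p\le n$) or a binary one ($s\log p=o(n^{2/3})$), this forces worst-case errors of order $\sqrt{s\log p/n}$ on level sets and on maximizers of unimodal criteria. In a normalized Gaussian model with $\log n=o(\log p)$ and $s\log p=o(n)$, the minimax error of such maximizers is asymptotically exactly $\sqrt{2s\log p/n}$, and the LASSO attains it. In the same model, a sparse version of Bayesian double machine learning has error of order $n^{-1/2}+s\log p/n$.
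\end{abstract}

\section{Introduction}

An applied researcher who wants the causal effect of a treatment $D$ on an outcome $Y$, and who has more controls $X$ than observations, now receives standard advice. She should fit two equations, one for the outcome and one for the treatment. Double selection \citep{bch}, double machine learning \citep{ccddhnr} and the Bayesian Double Machine Learning (BDML) of \citet{dl} all follow this advice. The reason given is \emph{regularization-induced confounding} (RIC): a regularized regression of $Y$ on $(D,X)$ adjusts only partly for $X$, and the remainder is attributed to $D$.

The evidence for RIC consists of calculations for particular methods, such as ridge regression or the LASSO followed by least squares. \citet[Section 3]{dl} work out the ridge case and suggest that other shrinkage priors will do no better. Such calculations do not show that the second equation is \emph{needed}. The outcome regression is correctly specified and contains every confounder, so a sufficiently good learner might be expected to succeed with it alone. The usual lower bound arguments cannot exclude this. They rely on parameter values that the data cannot distinguish, and here the data are informative enough for double machine learning to work.

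In this paper we prove a lower bound that leaves the learner completely unrestricted. A \emph{single-equation criterion} scores a candidate effect $t$ by an arbitrary function of $t$, the residual $Y-tD$, and $X$. The score could be a penalized fit, the cross-validated error of a forest or a neural network, or a marginal posterior density. Our main result, Theorem~\ref{thm:transfer}, shows that for such criteria RIC is ordinary omitted variable bias. Suppose that $s$ confounders are placed at random among $p$ iid controls, that $p$ exceeds a fixed power of $n$, and that the information in the residuals about each confounder is safely below $\log p$. Then the probability that the criterion prefers $t$ to $t'$ is nearly the same as if the confounders had never been recorded. The joint law of confounders, treatment and outcome is otherwise essentially unrestricted. In particular, the confounders may be obvious from the treatment equation.

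The theorem also covers methods that use $D$ directly but in a simple way, for instance through a moment condition that is a low-degree polynomial in $D$. This includes double machine learning with any learner for the outcome and a fixed linear smoother for the treatment. With very many controls, it is therefore not enough to fit the treatment equation. The fit must be rich enough to search for the confounders.

We draw three conclusions for the sparse linear model. First, if $s^2n^3\le p^{1-\eta}$ for some $\eta>0$, every single-equation criterion has worst-case resolution no better than order $\sqrt{s\log p/n}$. The bound applies to the length of its level sets, however they are calibrated, and to its maximizer if the criterion is unimodal. We prove this for a Gaussian treatment when $s\log p\le n$ and for a binary treatment when $s\log p=o(n^{2/3})$. Second, we find the exact constant in a normalized Gaussian model with $\log n=o(\log p)$ and $s\log p=o(n)$. The minimax error of unimodal single-equation estimators is $(1+o(1))\sqrt{2s\log p/n}$, and the LASSO attains it. No estimator in this class improves on the worst-case bias of the LASSO, even by a constant factor. Third, the cost can be as large as the difference between inconsistency and $\sqrt n$-consistency. There are Gaussian models in which all of these estimators fail to be uniformly consistent, while selecting controls from the treatment equation gives $\sqrt n$ inference.

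Our results have two limitations. They require $p$ to be polynomially larger than $n$, so they say nothing about the case $p<n$ studied by \citet{dl}. And for a multimodal criterion they concern comparisons and level sets, not the location of the global maximum.

This paper relates to several lines of work on the failure of single-equation methods. \citet{lp} and \citet{bch} discuss inference after selection in the outcome equation. \citet{hcph} named RIC, and \citet{linero} traced it to priors that are dogmatic about selection bias. The closest earlier result that applies to a whole class of procedures is that of \citet{rr}, developed further by \citet{rbgk}. There a \emph{known} propensity score is withheld from the estimator, and the problem without it is impossible for everyone. Here nothing is withheld: the obstruction lies in how the method processes the data. A separate literature gives lower bounds over \emph{all} estimators, under sparsity \citep{cg} or without structural assumptions \citep{bkw,jms,hs}. Those bounds apply equally to single and double methods, so they cannot separate the two. \citet{yang} and \citet{walker} obtain Bernstein--von Mises theorems through reparametrizations that bring in the dependence of $D$ on $X$.

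Our proof views a comparison of two scores as a conversation between two parties, each of whom sees one residual. The ingredients come from other fields. Truncating a likelihood ratio to replace a finite random mixture by its mean is the soft covering argument of \citet{wyner} and \citet{hv}. The spectral step follows the idea of \citet{ar} that random Cayley graphs are expanders, with matrix concentration in the style of \citet{aw}. That expanders fool two-party protocols is due to \citet{inw}. The dyadic decomposition of an order relation goes back to \citet{kp}, and was applied to ranking problems by \citet{cmm}. To our knowledge, the reduction of RIC to omitted variable bias and the resulting bounds are new.

Section~\ref{sec:model} presents the model and Section~\ref{sec:methods} defines the methods under study. Section~\ref{sec:ric} gives the main theorem. Section~\ref{sec:asymp} derives rates and the exact constant, and compares them with BDML. All proofs are in Appendix~\ref{app}.

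\section{The Model}\label{sec:model}

We observe $Y,D\in\R^n$ and an $n\times p$ matrix $X$ whose entries are iid with law $F$. We write $X_i'$ for a row of $X$ and $X^j$ for a column. The structural equation is
\begin{equation}\label{eq:Y}
Y=\alpha D+X\beta+\varepsilon,\qquad \varepsilon\mid X,D\sim\normal(0,\sigma^2I_n).
\end{equation}
Selection on observables thus holds exactly, and $\alpha$ is the effect of interest. Theorem~\ref{thm:transfer} does not use \eqref{eq:Y}. For its applications we combine \eqref{eq:Y} with one of two treatment equations.

\begin{assump}[Designs]\label{as:design}
One of the following holds.
\begin{enumerate}
\item[(G)] $F$ is standard normal and $D=X\gamma+V$, where $V\mid X\sim\normal(0,I_n)$.
\item[(B)] $F$ is a fixed symmetric sub-Gaussian law with unit variance. Given $X$, the $D_i\in\{-1,1\}$ are independent with $P(D_i=1\mid X)=1/(1+e^{-X_i'\gamma})$.
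\end{enumerate}
\end{assump}

Let $\Theta$ be the set of $\theta=(\alpha,\beta,\gamma,\sigma^2)$ such that
\[
|\alpha|\le1,\qquad \|\beta\|_2,\|\gamma\|_2\le1,\qquad 1/2\le\sigma^2\le1,
\]
and $\beta$ and $\gamma$ each have at most $s$ nonzero entries. Let $\Theta_1\subset\Theta$ be the subset on which $\gamma$ has $s$ entries equal to $1/\sqrt s$ and $\beta$ is a multiple of $\gamma$. On $\Theta_1$ the confounders predict the treatment well, and their positions are unknown. Our lower bounds use only $\Theta_1$. They therefore hold in any larger model, including one with a nonlinear control function or correlated controls.

\section{Single-Equation Methods}\label{sec:methods}

If the effect were $t$, the residual $Y-tD$ would be a function of $X$ plus noise. A single-equation method asks how well this description fits.

\begin{defn}[Single-equation criterion]\label{def:crit}
A \emph{criterion} is a family of scores
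\[
Q_t=Q(t,Y-tD,X),\qquad t\in\R,
\]
where $Q$ is any measurable function with values in $[-\infty,\infty]$. A \emph{level set} is a set $\widehat C=\{t:Q_t\ge\widehat c\}$, where $\widehat c$ is any statistic. An estimator $\widehat\alpha$ is \emph{unimodal} if, for some criterion, $t\mapsto Q_t$ is strictly increasing on $(-\infty,\widehat\alpha]$ and non-increasing on $[\widehat\alpha,\infty)$.
\end{defn}

One example is the profile criterion
\[
Q_t=-\inf_g\big\{\mathrm{loss}(Y-tD-g(X))+\mathrm{penalty}(t,g)\big\},
\]
for any loss, penalty and function class. If the problem is jointly convex, its smallest maximizer is a unimodal estimator. This covers ridge regression, the LASSO and penalized quantile regression. A second example is minus the cross-validated error of any learner trained to predict $Y-tD$ from $X$. A third is the marginal posterior density of $\alpha$ in a model $Y=\alpha D+g(X)+\varepsilon$, when the prior and the error law do not involve $D$ or the parameters of the treatment equation. The level sets are then highest posterior density regions.

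The cutoff $\widehat c$ may use all of the data in any way. Tuning is allowed inside the criterion, as a function of $(t,Y-tD,X)$. A tuning parameter chosen in a separate step that looks at $D$ is not covered by Definition~\ref{def:crit}.

Our second class contains methods that use $D$ directly, but only through a rule of limited complexity.

\begin{defn}[Treatment complexity]\label{def:vc}
An event is a \emph{decision about $t$ of complexity $v$} if it has the form
\[
\{D\in\mathcal C(Y-t_0D,X)\},\qquad t_0\in\{0,t\},
\]
where the sets $\mathcal C(r,X)\subset\R^n$ all belong to one non-random, pointwise measurable class of Vapnik--Chervonenkis (VC) dimension at most $v$, with $v\ge1$. We call $t_0$ the \emph{anchor}. An estimator has complexity $v$ if $\{\widehat\alpha>t\}$ is such a decision for every $t$.
\end{defn}

The choice of $\mathcal C(r,X)$ within the class is unrestricted, apart from measurability. For instance, the sign of a polynomial of degree $k$ in $D$, with coefficients that are arbitrary functions of $(Y-t_0D,X)$, has complexity at most $(n+1)^k$. The plug-in moment $D'(Y-tD-\widehat g_t)$ has degree one for any learner $\widehat g_t$ trained on $(Y-tD,X)$, and its studentized test has degree two. Least squares after selecting controls from $(Y,X)$ has degree two. So does double machine learning with any learner for $\E[Y\mid X]$ and a smoother $\widehat D=S(X)D$ for the treatment. With fixed ridge penalties, the posterior means of the two-step procedures of \citet{hmc} and \citet{linero}, as described in \citet[Algorithms 2--3]{dl}, have degree at most four.

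In both definitions we may allow independent randomization, such as a random sample split, by conditioning on it.

\section{Regularization-Induced Confounding (RIC)}\label{sec:ric}

In this section $(U_i,D_i,Y_i)$, $i=1,\dots,n$, are iid with an arbitrary joint law, except that the confounder vector $U_i\in\R^s$ has iid coordinates with law $F$. Let $U^k\in\R^n$ collect the $k$th confounder and let $U^{-k}$ collect the others. We compare two experiments. In both, $X$ has iid entries with law $F$.
\begin{itemize}
\item Under $P^{\obs}$, positions $j_1,\dots,j_s$ are drawn uniformly without replacement and $X^{j_k}=U^k$. The other columns of $X$ are independent of $(U,D,Y)$.
\item Under $P^{\omitted}$, the matrix $X$ is independent of $(U,D,Y)$.
\end{itemize}
The two are typically easy to tell apart, since $D$ depends on $X$ only in the first.

We need to measure how much a residual reveals about one confounder. Fix $\zeta\in(0,1]$ and put
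\[
Z_t=(Y-tD,\ D\bmod\zeta),
\]
where the remainder is taken in each coordinate. The second component is a technical device. It vanishes if $D$ is integer valued and $\zeta=1$, and it is nearly pure noise if $D$ is continuous and $\zeta$ is small. Assume that the law of $Z_t$ given $U$ has a density with respect to its law given $U^{-k}$, and let $L_{k,t}$ be this density evaluated at the data. The mean of $\log L_{k,t}$ is the conditional mutual information between $U^k$ and $Z_t$. For $\Lambda\ge1$, define
\[
\tau_t=\max_{k\le s}P(L_{k,t}>\Lambda).
\]

\begin{thm}[RIC as omitted variable bias]\label{thm:transfer}
Let $s\le p/2$, and suppose that the densities above exist at the values of $t$ used below. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item Let $t,t'\in[-1,1]$ be distinct and let $M\ge1$. Put
\[
d=n\log\frac{6M}{|t-t'|\zeta},\qquad \pi_M=P\Big(\max_i\max\{|Y_i|,|D_i|\}>M\Big).
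\]
Every single-equation criterion satisfies
\[
\big|P^{\obs}(Q_t>Q_{t'})-P^{\omitted}(Q_t>Q_{t'})\big|\le Cs\Big(\sqrt{\frac{d^3\Lambda}{p}}+\tau_t+\tau_{t'}+\pi_M\Big).
\]
\item Every decision $E$ of complexity $v$ with anchor $t_0$ satisfies
\[
\big|P^{\obs}(E)-P^{\omitted}(E)\big|\le Cs\Big(\sqrt{\frac{v\Lambda}{p}}+\tau_{t_0}\Big).
\]
\end{enumerate}
\end{thm}

\begin{rem}[Intuition]
Neither residual alone reveals which columns of $X$ matter. Their difference is a multiple of $D$, so together they may reveal those columns perfectly. A criterion, however, reduces each residual to a number before the two meet. One might hope to encode enough in those numbers to exploit the difference. Part (i) says that no encoding does so, provided that $p$ exceeds $\Lambda$ by a polynomial factor. The theorem places no restriction on the information in $D$ about the confounders.
\end{rem}

\begin{rem}[Finite precision]
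If the criterion takes at most $2^J$ values for each $X$, the proof gives (i) with $J^2d$ in place of $d^3$. For a fixed number of bits, the dependence on $n$ is then $n\log n$ instead of $(n\log n)^3$, when $M$, $1/\zeta$ and $1/|t-t'|$ are polynomial in $n$.
\end{rem}

\section{Asymptotic Properties}\label{sec:asymp}

\subsection{Assumptions}

We return to the model of Section~\ref{sec:model} and let $n\to\infty$. The quantities $p$, $s$ and $v$ may depend on $n$, as may the procedure.

\begin{assump}[Rate Restrictions]\label{as:rates}
\mbox{}
\begin{enumerate}[(i)]
\item $p\ge n$ and $s^2v\le p^{1-\eta}$ for a fixed $\eta\in(0,1)$. Here $v$ is the complexity for the methods of Definition~\ref{def:vc}, and $v=n^3$ for those of Definition~\ref{def:crit}.
\item $s\log p\le n$ in design (G), and $s\log p=o(n^{2/3})$ in design (B).
\end{enumerate}
\end{assump}

For criteria, part (i) holds whenever $p\ge n^6$ and $s\le n$. With a single confounder, $p\ge n^{3.1}$ is enough. Part (ii) includes the range $s\log p=o(\sqrt n)$ in which double selection is usually justified.

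\subsection{Rates for Single-Equation Methods}

\begin{thm}[Lower bounds]\label{thm:rates}
Suppose that Assumptions \ref{as:design}--\ref{as:rates} hold. There is a constant $c>0$, depending only on $\eta$ and $F$, such that the following hold with
\[
\rho_n=c\sqrt{s\log p/n}.
\]
The $o(1)$ terms are uniform over procedures.
\begin{enumerate}[(i)]
\item \emph{Comparisons.} For every criterion there is $\theta\in\Theta_1$ with $|\alpha|=\rho_n$ such that
\[
P_\theta(Q_{-\alpha}\ge Q_\alpha)\ge\tfrac12-o(1).
\]
\item \emph{Level sets.} For every level set $\widehat C$ of a criterion and every fixed $\kappa\in(0,1)$,
\[
\inf_{\theta\in\Theta_1}P_\theta\big(\alpha\in\widehat C,\ \leb(\widehat C)\le\kappa\rho_n\big)\le\frac1{2-\kappa}+o(1).
\]
\item \emph{Test inversion.} Let $\widehat C$ be a jointly measurable confidence set with coverage at least $1-\xi$ on $\Theta_1$, such that each event $\{t\notin\widehat C\}$ is a decision about $t$ of complexity $v$. Then for some $\theta\in\Theta_1$ with $\alpha=0$ and $\beta=0$,
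\[
\E_\theta\leb(\widehat C)\ge2\rho_n(1-\xi-o(1)).
\]
\item \emph{Point estimation.} If $\widehat\alpha$ is unimodal or has complexity $v$, then for every fixed $\kappa\in(0,1/2]$,
\[
\inf_{\theta\in\Theta_1}P_\theta\big(|\widehat\alpha-\alpha|\le\kappa\rho_n\big)\le4\kappa+o(1).
\]
\end{enumerate}
\end{thm}

Since $\sqrt n\rho_n\to\infty$, none of the estimators in (iv) is uniformly $\sqrt n$-consistent, even with one confounder. By (ii), a level set of length $o(\rho_n)$ has worst-case coverage of at most one half in the limit. No bootstrap or other choice of cutoff can repair this.

\begin{rem}[Higher-order corrections]
A moment condition of degree $k$ in $D$ falls under Theorem~\ref{thm:rates} whenever $s^2(n+1)^k\le p^{1-\eta}$. When $\log n=o(\log p)$, a polynomial correction can therefore escape the bound only if its degree is at least of order $\log p/\log n$. Selecting the controls most correlated with $D$ escapes it because that rule is not of low complexity in $D$.
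\end{rem}

\subsection{The Exact Constant}

For point estimation in the Gaussian design, Theorem~\ref{thm:transfer} is precise enough to give the constant. Let $\widehat\alpha_\lambda$ be the smallest value of $t$ among minimizers of the LASSO objective
\[
\frac1{2n}\|Y-tD-Xb\|_2^2+\lambda\|b\|_1,
\]
in which the treatment coefficient is unpenalized. This is a unimodal estimator.

\begin{thm}[Minimax error of unimodal estimators]\label{thm:sharp}
Consider design (G) with $p\ge n$ and $s\log p=o(n)$. Put $r_n=\sqrt{2s\log p/n}$ and fix $\kappa\in(0,1)$.
\begin{enumerate}[(i)]
\item Suppose that $\log n=o(\log p)$. If $\widehat\alpha$ is unimodal, or has complexity $v$ with $\log v=o(\log p)$, then
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_1}P_\theta\big(|\widehat\alpha-\alpha|\ge(1-\kappa)r_n\big)\ge\tfrac12 .
\]
\item If $\lambda=(1+\kappa)\sqrt{2\log p/n}$, then
\[
\sup_{\theta\in\Theta}P_\theta\big(|\widehat\alpha_\lambda-\alpha|>(1+2\kappa)r_n\big)\to0 .
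\]
\end{enumerate}
\end{thm}

Part (ii) is a standard LASSO calculation with attention to the constant. It shows that the order in Theorem~\ref{thm:rates}(iv) is attained in design (G) when $s\log p=o(n)$. Part (i) shows that the worst-case bias of the LASSO cannot be blamed on the $\ell_1$ penalty, on squared error loss, or on linearity. It is the omitted variable bias from confounders that are just too weak to be found in the outcome.

\subsection{Bayesian Double Machine Learning (BDML)}

We now check that the treatment equation removes the problem. Following \citet{dl}, write the reduced form as $W=(Y,D)=XB+\text{errors}$, with $2\times2$ error covariance $\Sigma$, so that $\alpha=\Sigma_{12}/\Sigma_{22}$. We replace their ridge prior by a sparse one. Sharing a support across the two equations is in the spirit of \citet{wpd}.

\begin{alg}[Sparse BDML]\label{alg:bdml}
\mbox{}
\begin{enumerate}
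\item Give $S$ the uniform prior on sets of $2s$ controls and, independently, let $\Sigma\sim\text{Inverse-Wishart}(\nu_0,I_2)$ with $\nu_0>1$ fixed.
\item Set the rows of $B$ outside $S$ to zero, and let $\mathrm{vec}(B_S)\sim\normal\big(0,\Sigma\otimes n(X_S'X_S)^{-1}\big)$.
\item Report the posterior of $\Sigma_{12}/\Sigma_{22}$ under a Gaussian likelihood.
\end{enumerate}
\end{alg}

The next result serves as a benchmark. Conclusions of this kind are familiar from \citet{bch}, \citet{cg} and \citet{walker}, and we include a proof so that both sides of the comparison refer to the same model.

\begin{pro}[Using the treatment equation]\label{pro:double}
Let $p\ge n$.
\begin{enumerate}[(i)]
\item In design (G) with $s\log p=o(n)$, the posterior of Algorithm~\ref{alg:bdml} contracts around $\alpha$ at rate $n^{-1/2}+s\log p/n$, uniformly over $\Theta$. If $s\log p=o(\sqrt n)$, its total variation distance from $\normal(\alpha+\varepsilon'V/V'V,\ \sigma^2/n)$ tends to zero in probability, uniformly over $\Theta$.
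\item In either design, suppose that $s\log p\le c_0n$ for a small enough constant $c_0=c_0(F)\le1$. Regress $Y$ on $D$ and the $s$ controls with the largest values of $D'X^j$. Uniformly over $\Theta_1$, the resulting estimator is $\sqrt n$-consistent, and the usual $t$ interval is asymptotically valid and has length $O_p(n^{-1/2})$.
\end{enumerate}
\end{pro}

\begin{rem}[Single vs.\ double]
On $\Theta$, the treatment equation replaces the error $\sqrt{s\log p/n}$ by its square, down to the parametric rate. On $\Theta_1$ the gain is larger. In design (G), take $p=n^6$ and $s=\lfloor c_0n/\log p\rfloor$. Then $\rho_n$ is bounded away from zero, so no unimodal single-equation estimator is uniformly consistent. Proposition~\ref{pro:double}(ii) gives $\sqrt n$ inference on the same parameter set.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Winter(2002)]{aw} Ahlswede, R., Winter, A., 2002. Strong converse for identification via quantum channels. IEEE Transactions on Information Theory 48, 569--579.
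\bibitem[Alon and Roichman(1994)]{ar} Alon, N., Roichman, Y., 1994. Random Cayley graphs and expanders. Random Structures \& Algorithms 5, 271--284.
\bibitem[Balakrishnan et al.(2026)]{bkw} Balakrishnan, S., Kennedy, E.H., Wasserman, L., 2026. The fundamental limits of structure-agnostic functional estimation. Statistical Science 41, 659--670.
\bibitem[Belloni et al.(2014)]{bch} Belloni, A., Chernozhukov, V., Hansen, C., 2014. Inference on treatment effects after selection among high-dimensional controls. Review of Economic Studies 81, 608--650.
\bibitem[Cai and Guo(2017)]{cg} Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Annals of Statistics 45, 615--646.
\bibitem[Charikar et al.(2007)]{cmm} Charikar, M., Makarychev, K., Makarychev, Y., 2007. On the advantage over random for maximum acyclic subgraph. Proceedings of FOCS.
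\bibitem[Chernozhukov et al.(2018)]{ccddhnr} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 21, C1--C68.
\bibitem[DiTraglia and Liu(2025)]{dl} DiTraglia, F.J., Liu, L., 2025. Bayesian double machine learning for causal inference. arXiv:2508.12688.
\bibitem[Hahn et al.(2018)]{hcph} Hahn, P.R., Carvalho, C.M., Puelz, D., He, J., 2018. Regularization and confounding in linear regression for treatment effect estimation. Bayesian Analysis 13, 163--182.
\bibitem[Hahn et al.(2020)]{hmc} Hahn, P.R., Murray, J.S., Carvalho, C.M., 2020. Bayesian regression tree models for causal inference. Bayesian Analysis 15, 965--1056.
\bibitem[Han and Verd\'u(1993)]{hv} Han, T.S., Verd\'u, S., 1993. Approximation theory of output statistics. IEEE Transactions on Information Theory 39, 752--772.
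\bibitem[Hu and Simchi-Levi(2026)]{hs} Hu, H., Simchi-Levi, D., 2026. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Impagliazzo et al.(1994)]{inw} Impagliazzo, R., Nisan, N., Wigderson, A., 1994. Pseudorandomness for network algorithms. Proceedings of STOC.
\bibitem[Jin et al.(2025)]{jms} Jin, J., Mackey, L., Syrgkanis, V., 2025. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp} Kwapie\'n, S., Pe{\l}czy\'nski, A., 1970. The main triangle projection in matrix spaces and its applications. Studia Mathematica 34, 43--68.
\bibitem[Leeb and P\"otscher(2005)]{lp} Leeb, H., P\"otscher, B.M., 2005. Model selection and inference: facts and fiction. Econometric Theory 21, 21--59.
\bibitem[Linero(2023)]{linero} Linero, A.R., 2023. In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. Journal of the American Statistical Association. arXiv:2111.05137.
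\bibitem[Raskutti et al.(2010)]{rwy} Raskutti, G., Wainwright, M.J., Yu, B., 2010. Restricted eigenvalue properties for correlated Gaussian designs. Journal of Machine Learning Research 11, 2241--2259.
\bibitem[Ritov et al.(2014)]{rbgk} Ritov, Y., Bickel, P.J., Gamst, A.C., Kleijn, B.J.K., 2014. The Bayesian analysis of complex, high-dimensional models: can it be CODA? Statistical Science 29, 619--639.
\bibitem[Robins and Ritov(1997)]{rr} Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16, 285--319.
\bibitem[Tropp(2015)]{tropp} Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 1--230.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.
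\bibitem[Walker(2025)]{walker} Walker, C.D., 2025. Parametrization, prior independence, and the semiparametric Bernstein-von Mises theorem for the partially linear model. arXiv:2306.03816.
\bibitem[Wang et al.(2012)]{wpd} Wang, C., Parmigiani, G., Dominici, F., 2012. Bayesian effect estimation accounting for adjustment uncertainty. Biometrics 68, 661--671.
\bibitem[Wyner(1975)]{wyner} Wyner, A.D., 1975. The common information of two dependent random variables. IEEE Transactions on Information Theory 21, 163--179.
\bibitem[Yang(2019)]{yang} Yang, D., 2019. Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. Electronic Journal of Statistics 13, 3082--3094.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

The letter $C$ denotes a positive constant that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. We use three published inequalities.

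\begin{enumerate}
\item[(F1)] \citep[Corollary 6.2.1]{tropp}. Let $A,A_1,\dots,A_N$ be iid $d_1\times d_2$ matrices with $\|A\|\le\Lambda$, $\|\E AA'\|\le\Lambda$ and $\|\E A'A\|\le\Lambda$. Then
\[
\E\Big\|\frac1N\sum_jA_j-\E A\Big\|\le\sqrt{\frac{2\Lambda\log(d_1+d_2)}N}+\frac{2\Lambda\log(d_1+d_2)}{3N}.
\]
\item[(F2)] \citep[Theorems 2.6.4 and 2.14.1]{vw}. Let $(\ell_j,D_j)$, $j\le N$, be iid with $\ell_j\ge0$, and let $\mathcal C$ range over a pointwise measurable class of VC dimension at most $v$. Then
\[
\E\sup_{\mathcal C}\Big|\frac1N\sum_j\ell_j\1\{D_j\in\mathcal C\}-\E\,\ell_1\1\{D_1\in\mathcal C\}\Big|\le C\sqrt{v\,\E\ell_1^2/N}.
\]
\item[(F3)] \citep[Theorem 1]{rwy}. Let $G$ be $n\times p$ with iid $\normal(0,\Omega)$ rows. With probability at least $1-Ce^{-n/C}$, for all $z$,
\[
\|Gz\|/\sqrt n\ge\tfrac14\|\Omega^{1/2}z\|-9\big(\max_j\Omega_{jj}\,\log p/n\big)^{1/2}\|z\|_1 .
\]
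\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\textbf{Step 1: one confounder at a time.}
Draw $X$, the positions $j_1,\dots,j_s$, and an independent copy $\widetilde U$ of $U$. For $0\le k\le s$, let $P^k$ be the law of $(Y,D,X)$ when $(Y,D)$ is generated from the confounders
\[
(X^{j_1},\dots,X^{j_k},\widetilde U^{k+1},\dots,\widetilde U^s).
\]
Then $P^0=P^{\omitted}$ and $P^s=P^{\obs}$. It suffices to bound each $|P^k(E)-P^{k-1}(E)|$ by the stated bound divided by $s$.

Fix $k\ge1$. Condition on $j_1,\dots,j_{k-1}$ and on the $s-1$ confounders that $P^k$ and $P^{k-1}$ share. These have the law of $U^{-k}$. The remaining $N=p-k+1\ge p/2$ columns of $X$, which we call $x_1,\dots,x_N$, are still iid with law $F^{\otimes n}$. Let $K_x$ be the law of $(Y,D)$ when the $k$th confounder equals $x$, and let $\bar K=\int K_x\,F^{\otimes n}(dx)$.

Given $X$ as well, $(Y,D)$ has law $N^{-1}\sum_jK_{x_j}$ under $P^k$ and law $\bar K$ under $P^{k-1}$. Let $E_X$ be the set of values of $(Y,D)$ for which $E$ occurs. Then
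\begin{equation}\label{eq:swap}
|P^k(E)-P^{k-1}(E)|\le\E\Big|\frac1N\sum_jK_{x_j}(E_X)-\bar K(E_X)\Big|.
\end{equation}
The set $E_X$ depends on the $x_j$, so we need a bound that holds for all admissible sets at once. We work conditionally from now on. Averaging over the conditioning variables at the end turns conditional truncation probabilities into those in the statement.

\medskip\noindent\textbf{Step 2: reduction to finite matrices.}
Consider part (i). Write $h=t'-t$, and let $R=Y-tD$ and $\widetilde R=Y-t'D=R-hD$ be the two residuals. Put $\omega=D\bmod\zeta$ and
\[
T=(\omega,\ R\bmod|h|\zeta).
\]
Since $D-\omega\in\zeta\mathbb Z^n$, we have $R\equiv\widetilde R+h\omega\pmod{|h|\zeta}$. Hence $T$ is a function of $Z_t$ and also a function of $Z_{t'}$. So $Z_t$ is equivalent to $(T,R)$, and $Z_{t'}$ is equivalent to $(T,\widetilde R)$.

Given $T=w$, each residual lies in a fixed coset of $|h|\zeta\mathbb Z^n$. Such a coset has at most $(4M/(|h|\zeta)+1)^n\le e^d$ points in the box $[-2M,2M]^n$. Both residuals lie in this box if all $|Y_i|$ and $|D_i|$ are at most $M$.

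Under $\bar K$, let $\mu$ be the law of $T$, and let $\nu_w$ and $\widetilde\nu_w$ be the probability mass functions of $R$ and $\widetilde R$ given $T=w$. Under $K_x$, the law of $T$ is absolutely continuous with respect to $\mu$, and the residuals are discrete given $T$. So $(T,R,\widetilde R)$ has a density $f_x(w,r,\widetilde r)$ with respect to $\mu$ times counting measure. Its marginals are
\begin{equation}\label{eq:marg}
\sum_{\widetilde r}f_x(w,r,\widetilde r)=L(x;w,r)\nu_w(r),\qquad
\sum_rf_x(w,r,\widetilde r)=\widetilde L(x;w,\widetilde r)\widetilde\nu_w(\widetilde r),
\end{equation}
where $L$ and $\widetilde L$ are the densities that define $L_{k,t}$ and $L_{k,t'}$. Each integrates to one over $x\sim F^{\otimes n}$.

Let $f^\circ_x$ equal $f_x$ where $L\le\Lambda$, $\widetilde L\le\Lambda$ and both residuals are in the box, and let it be zero elsewhere. The expected mass removed is at most $\tau_t+\tau_{t'}+\pi_M$. Replacing $f_x$ by $f_x^\circ$ in both terms of \eqref{eq:swap} therefore costs at most twice this amount.

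\medskip\noindent\textbf{Step 3: a spectral bound.}
Fix $w$. On the points of the box that have positive mass, define the matrix
\[
A_x(r,\widetilde r)=\frac{f^\circ_x(w,r,\widetilde r)}{\sqrt{\nu_w(r)\widetilde\nu_w(\widetilde r)}} .
\]
It has at most $e^d$ rows and $e^d$ columns. By Cauchy--Schwarz and \eqref{eq:marg}, for any vectors $y$ and $z$,
\[
(y'A_xz)^2\le\Big(\sum_ry_r^2\,L\,\1\{L\le\Lambda\}\Big)\Big(\sum_{\widetilde r}z_{\widetilde r}^2\,\widetilde L\,\1\{\widetilde L\le\Lambda\}\Big).
\]
It follows that $\|A_x\|\le\Lambda$ and that $\|A_x'y\|^2\le\Lambda\sum_ry_r^2L(x;w,r)$. Averaging the second inequality over $x$ gives $\|\E A_xA_x'\|\le\Lambda$. In the same way, $\|\E A_x'A_x\|\le\Lambda$.

We may assume that $\Lambda d\le p$, since $d\ge1$ and the claim is otherwise trivial. By (F1), the matrix $\Delta_w=N^{-1}\sum_jA_{x_j}-\E A_x$ satisfies
\begin{equation}\label{eq:spec}
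\E\|\Delta_w\|\le C\sqrt{\Lambda d/p}.
\end{equation}

\medskip\noindent\textbf{Step 4: from the spectral bound to comparisons.}
Fix $w$ and $X$. Over the box, the scores $Q(t,r,X)$ and $Q(t',\widetilde r,X)$ take at most $2e^d$ distinct values in total. Replace each value by its rank, written as a binary string of length $J\le Cd$. This preserves all comparisons, including ties.

For a binary string $b$, let $S_b$ be the set of $r$ whose rank begins with $b1$. Let $\widetilde S_b$ be the set of $\widetilde r$ whose rank begins with $b0$. Considering the first digit at which two ranks differ,
\[
\1\{Q(t,r,X)>Q(t',\widetilde r,X)\}=\sum_{l=0}^{J-1}\ \sum_{b\in\{0,1\}^l}\1\{r\in S_b\}\1\{\widetilde r\in\widetilde S_b\}.
\]
For each $l$, the sets $S_b$ are disjoint, and so are the sets $\widetilde S_b$. Therefore
\begin{align*}
&\Big|\sum_{r,\widetilde r}\1\{Q(t,r,X)>Q(t',\widetilde r,X)\}\sqrt{\nu_w(r)\widetilde\nu_w(\widetilde r)}\,\Delta_w(r,\widetilde r)\Big|\\
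&\qquad\le\|\Delta_w\|\sum_{l=0}^{J-1}\sum_{b\in\{0,1\}^l}\sqrt{\nu_w(S_b)\widetilde\nu_w(\widetilde S_b)}\ \le\ J\|\Delta_w\|.
\end{align*}
The right side does not depend on $Q$. The truncated difference in \eqref{eq:swap} is the $\mu$-integral of the sum on the left. By \eqref{eq:spec}, its expected absolute value is at most $CJ\sqrt{\Lambda d/p}\le C\sqrt{d^3\Lambda/p}$. This proves (i).

\medskip\noindent\textbf{Step 5: decisions of complexity $v$.}
Now let $\mu$ be the law of $Z_{t_0}$ under $\bar K$, and let $L(x;z)$ be the density of its law under $K_x$. Writing $z=(r,\omega)$,
\[
K_x(E_X)=\int L(x;z)\,K_x\big(D\in\mathcal C(r,X)\mid Z_{t_0}=z\big)\,\mu(dz).
\]
Replacing $L$ by $L\1\{L\le\Lambda\}$ in \eqref{eq:swap} costs at most $2\tau_{t_0}$. Fix $z$, put $\ell_j=L(x_j;z)\1\{L(x_j;z)\le\Lambda\}$, and draw $D_j$ independently from the law of $D$ given $Z_{t_0}=z$ under $K_{x_j}$. The pairs $(\ell_j,D_j)$ are iid and $\E\ell_j^2\le\Lambda$. By Jensen's inequality and (F2),
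\[
\E\sup_{\mathcal C}\Big|\frac1N\sum_j\ell_jK_{x_j}(D\in\mathcal C\mid z)-\E\,\ell_1K_{x_1}(D\in\mathcal C\mid z)\Big|\le C\sqrt{v\Lambda/p}.
\]
Integrating over $z$ proves (ii).
\end{proof}

The next lemma constructs designs that have different causal effects but look alike once their confounders are omitted.

\begin{lem}[Least favorable designs]\label{lem:lf}
Suppose that Assumptions \ref{as:design}--\ref{as:rates} hold and that $c$ is small enough. There are a law $P_\circ$, numbers $\delta_n\to0$, and, for each $|a|\le\rho_n$, a mixture $P_a$ of laws $P_\theta$ with $\theta\in\Theta_1$ and $\alpha=a$, such that
\[
|P_a(E)-P_\circ(E)|\le\delta_n
\]
in each of the following cases:
\begin{enumerate}[(a)]
\item $E=\{Q_t>Q_{t'}\}$, where $|t|,|t'|\le\rho_n$ and $|t-t'|\ge1/n$;
\item $E$ is a decision about some $|t|\le\rho_n$ of complexity $v$.
\end{enumerate}
The mixture $P_0$ has $\beta=0$.
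\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lf}]
Write $\rho=\rho_n$. Choose the support of $\gamma$ uniformly at random, give its $s$ entries the value $1/\sqrt s$, and put $u=X\gamma=s^{-1/2}\sum_kU^k$. Each $P_a$ below is then an instance of $P^{\obs}$.

\medskip\noindent\textbf{Design (G).}
Take $\alpha=a$, $\beta=-2a\gamma$ and $\sigma^2=1-2a^2$. For $|a|\le1/2$ this lies in $\Theta_1$, and
\begin{equation}\label{eq:designG}
Y=a(V-u)+\varepsilon,\qquad D=V+u .
\end{equation}
Under $P^{\omitted}$, the vectors $Y\sim\normal(0,I_n)$ and $D\sim\normal(0,2I_n)$ are independent of each other and of $X$. This law does not depend on $a$, and we call it $P_\circ$.

Let $|t|\le1/2$. The residual is $R=(a-t)V-(a+t)u+\varepsilon$. Given $U^{-k}$, the pairs $(U_i^k,R_i)$ are independent and bivariate normal, with a correlation $\varrho$ that satisfies
\begin{equation}\label{eq:corr}
\varrho^2\le\frac{(a+t)^2}{s(1-2a^2)} .
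\end{equation}
Consider the log ratio of a bivariate normal density to the product of its marginals, evaluated at a draw from that density. Rotating to principal axes shows that it is distributed as
\[
-\tfrac12\log(1-\varrho^2)+\tfrac\varrho2(G_1^2-G_2^2),
\]
with $G_1,G_2$ independent standard normals.

It remains to account for $\omega=D\bmod\zeta$, where we take $\zeta=1/(4n)$. Given $(R,U)$, the $D_i$ are independent normals with variance $\sigma^2/(\sigma^2+(a-t)^2)\ge1/3$. Their densities $g$ have total variation at most $2$, so
\[
\Big|\zeta\sum_{j\in\mathbb Z}g(y+j\zeta)-1\Big|\le2\zeta=\frac1{2n}\qquad\text{for all }y.
\]
The density of $\omega$ given $(R,U)$, relative to the uniform law, therefore lies in $[1/2,2]$. By averaging, so does its density given $(R,U^{-k})$. Including $\omega$ thus multiplies the likelihood ratio by at most $4$. For $q>0$ with $q|\varrho|<1$ we obtain
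\begin{equation}\label{eq:mgf}
\E L_{k,t}^q\le4^q(1-\varrho^2)^{-nq/2}(1-q^2\varrho^2)^{-n/2}.
\end{equation}
If $|a|,|t|\le\rho$, then $\varrho^2\le8\rho^2/s\le8c^2$. For each fixed $q\ge1$ and small enough $c$, it follows that
\begin{equation}\label{eq:moment}
\E L_{k,t}^q\le C_q\exp(C_qn\rho^2/s)=C_q\,p^{C_qc^2},
\end{equation}
where $C_q$ does not depend on $c$.

\medskip\noindent\textbf{Design (B).}
Here $\rho\to0$, and we drop the index $i$. Let $m=\E[uD]=\E[u\tanh(u/2)]$. Since $\E u^2=1$ and $\E u^4$ is bounded, the Paley--Zygmund inequality shows that $m$ is bounded away from zero, uniformly in $s$. The pair $(u,D)$ has the same law as $(-u,-D)$. Hence, given $D$, the variable $\psi=D-u/m$ has mean zero and variance $b^2=m^{-2}-1$. It is also sub-Gaussian given $D$, uniformly in $s$, because each value of $D$ has probability $1/2$.

Take $\alpha=a$, $\beta=-a\gamma/m$ and $\sigma^2=1-a^2b^2$. For large $n$ this lies in $\Theta_1$, and $Y=a\psi+\varepsilon$. Let $H_j$ be the monic Hermite polynomials. The identity
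\[
\E[e^{zY-z^2/2}\mid D]=\E[e^{za\psi-z^2a^2b^2/2}\mid D]
\]
gives $\E[H_j(Y)\mid D]=a^j\,\E[(\psi+\sqrt{-1}\,bG)^j\mid D]$, where $G$ is an independent standard normal. This vanishes for $j=1,2$. For $j\ge3$, sub-Gaussian moment bounds show that its modulus is at most $(C|a|)^j\sqrt{j!}$. The $\chi^2$ divergence of the law of $Y$ given $D$ from $\normal(0,1)$ is therefore
\[
\sum_{j\ge1}\E[H_j(Y)\mid D]^2/j!\le Ca^6 .
\]
Let $P_\circ$ make $Y$, $D$ and $X$ independent, with iid standard normal $Y_i$ and iid uniform signs $D_i$. Since $n\rho^6=c^6(s\log p)^3/n^2\to0$, the total variation distance between $P^{\omitted}$ and $P_\circ$ tends to zero, uniformly in $|a|\le\rho$.

We now verify \eqref{eq:moment}. Take $\zeta=1$, so that $\omega=0$. With $h=a-t$ and $e=r+au/m$, the density of one residual given $u$ is
\[
f(r\mid u)=\phi_\sigma(e)\,e^{-h^2/(2\sigma^2)}\,\frac{\cosh(u/2+he/\sigma^2)}{\cosh(u/2)},
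\]
where $\phi_\sigma$ is the $\normal(0,\sigma^2)$ density. Differentiating, and using that $\tanh$ is bounded and 1-Lipschitz, gives
\[
|\partial_u\log f(r\mid u)|\le C\rho(1+|e|).
\]
Let $u^*$ be $u$ with its $k$th confounder redrawn independently, and put $\ell=\log\{f(R\mid u)/f(R\mid u^*)\}$. At the true $u$ we have $e=hD+\varepsilon$, so
\[
|\ell|\le C\rho\,|u^*-u|\,\big(1+|\varepsilon|+\rho|u^*-u|\big).
\]
Here $\sqrt s\,(u^*-u)$ is sub-Gaussian. For $q\ge1$, Taylor's theorem gives
\[
e^{q\ell}\le1+q(1-e^{-\ell})+(q^2+q)\ell^2e^{q|\ell|}.
\]
Since $\E e^{-\ell}=1$ and $\rho\to0$, we get $\E e^{q\ell}\le1+C_q\rho^2/s$ for large $n$. The density of $R$ given $U^{-k}$ is the average of $f(R\mid u^*)$ over the redrawn confounder. By convexity of $y\mapsto y^{-q}$ and independence across observations, $\E L_{k,t}^q\le(\E e^{q\ell})^n$. This gives \eqref{eq:moment}.

\medskip\noindent\textbf{Conclusion.}
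In either design, apply Theorem~\ref{thm:transfer} with $\Lambda=p^{\eta/2}$ and $M=n$. Take $q=4/\eta$, and choose $c$ so small that $C_qc^2\le1/2$. By Markov's inequality and \eqref{eq:moment}, $\tau_t\le C_qp^{-3/2}$. Also $\pi_M\le Cne^{-n^2/C}$. Since $s\le\min(n,\sqrt p)$, both $s\tau_t$ and $s\pi_M$ tend to zero.

In case (a) we have $d\le Cn\log n$, so Assumption~\ref{as:rates}(i) gives
\[
s\sqrt{d^3\Lambda/p}\le C(\log p)^{3/2}p^{-\eta/4}\to0.
\]
In case (b) it gives $s\sqrt{v\Lambda/p}\le p^{-\eta/4}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Write $\rho=\rho_n$, and note that $n\rho\to\infty$. Since each $P_a$ is a mixture over $\Theta_1$, a one-sided bound on a probability or expectation under $P_a$ also holds at some $\theta\in\Theta_1$ with $\alpha=a$.

(i) By Lemma~\ref{lem:lf},
\[
P_\rho(Q_\rho>Q_{-\rho})+P_{-\rho}(Q_{-\rho}>Q_\rho)\le P_\circ(Q_\rho\ne Q_{-\rho})+2\delta_n\le1+2\delta_n .
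\]
One of the two terms on the left is thus at most $1/2+\delta_n$.

(ii) Let $\pi$ denote the infimum in the statement. On the event that $a\in\widehat C$ and $\leb(\widehat C)\le\kappa\rho$, we have $Q_a>Q_t$ for at least a fraction $1-\kappa/2$ of the values $t\in[-\rho,\rho]$. Hence
\[
(1-\kappa/2)\,\pi\le\frac1{4\rho^2}\int_{-\rho}^\rho\int_{-\rho}^\rho P_a(Q_a>Q_t)\,dt\,da .
\]
The pairs with $|a-t|<1/n$ contribute at most $1/(n\rho)$. For the others, we may replace $P_a$ by $P_\circ$ at a cost of $\delta_n$. The average of $P_\circ(Q_a>Q_t)$ is at most $1/2$, by symmetry in $a$ and $t$. So $(1-\kappa/2)\pi\le1/2+o(1)$.

(iii) For $|t|\le\rho$, coverage gives $P_t(t\in\widehat C)\ge1-\xi$. Two applications of Lemma~\ref{lem:lf} give $P_0(t\in\widehat C)\ge1-\xi-2\delta_n$. Now integrate over $t\in[-\rho,\rho]$.

(iv) Put $h=\kappa\rho$. Let $E_t=\{Q_{t+h}>Q_t\}$ if $\widehat\alpha$ is unimodal, and let $E_t=\{\widehat\alpha>t\}$ if it has complexity $v$. In both cases
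\begin{equation}\label{eq:sandwich}
\{\widehat\alpha\ge t+h\}\subset E_t\subset\{\widehat\alpha>t\}.
\end{equation}
It follows that $E_{a+h}\subset E_{a-2h}$ and that
\[
\{|\widehat\alpha-a|\le h\}\subset E_{a-2h}\setminus E_{a+h}\subset\{|\widehat\alpha-a|<2h\}.
\]
If $|a|\le\rho-2h$, Lemma~\ref{lem:lf} applies to both $E_{a-2h}$ and $E_{a+h}$, and gives
\[
P_a(|\widehat\alpha-a|\le h)\le P_\circ(|\widehat\alpha-a|<2h)+2\delta_n .
\]
The interval $[-\rho,\rho]$ contains $\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa)$ disjoint open intervals of length $4h$. Under $P_\circ$, one of them contains $\widehat\alpha$ with probability at most $4\kappa$. Take $a$ to be its midpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Put $q=\kappa/2$ and $a=(1-q)r_n$, so that $a\to0$. Consider the designs $P_a$ and $P_{-a}$ of \eqref{eq:designG}. They have the same omitted-variable law $P_\circ$. Define $E_0$ as in \eqref{eq:sandwich} with $h=1/n$. This event involves only the residuals at $t=0$ and $t=1/n$.

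For these two values of $t$, \eqref{eq:corr} gives $\varrho\to0$ and
\[
n\varrho^2/2\le(1+o(1))(1-q)^2\log p .
\]
Take $\Lambda=p^{1-q}$. By Markov's inequality and \eqref{eq:mgf},
\[
\tau_t\le p^{-q(1-q)+q(1+q)(1-q)^2+o(1)}=p^{-q^3(1-q)+o(1)} .
\]
With $M=n$ and $\zeta=1/(4n)$, the quantities $s$, $d$ and $v$ are all $p^{o(1)}$, and $s\pi_M\to0$. Theorem~\ref{thm:transfer} therefore gives $P_{\pm a}(E_0)-P_\circ(E_0)\to0$. Hence
\[
P_{-a}(E_0)+P_a(E_0^c)\to1 .
\]
On $E_0$ we have $\widehat\alpha>0$, which is an error greater than $a$ under $P_{-a}$. On $E_0^c$ we have $\widehat\alpha<1/n$, which is an error greater than $a-1/n$ under $P_a$. For large $n$, both errors exceed $(1-\kappa)r_n$.

(ii) Let $\widehat\beta$ be a LASSO solution that accompanies $\widehat\alpha_\lambda$. Put $t=\widehat\alpha_\lambda-\alpha$, $\Delta=\widehat\beta-\beta$ and $z=(t,\Delta')'$. Let $S$ be the support of $\beta$, and let $\lambda_0=(1+\kappa/2)\sqrt{2\log p/n}$. Because $\sigma\le1$, Gaussian tail bounds show that, with probability tending to one uniformly over $\Theta$,
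\[
\|X'\varepsilon\|_\infty\le n\lambda_0,\qquad|D'\varepsilon|\le n\lambda_0,\qquad\|X'V\|_\infty\le n\lambda_0 .
\]
Comparing the objective at the solution and at the truth,
\[
\frac1{2n}\|tD+X\Delta\|^2\le\lambda_0|t|+(\lambda+\lambda_0)\|\Delta_S\|_1-(\lambda-\lambda_0)\|\Delta_{S^c}\|_1 .
\]
Thus $\|z\|_1\le C\sqrt s\,\|z\|$, where $C$ depends on $\kappa$. The rows of $(D,X)$ are Gaussian, and their covariance has eigenvalues bounded away from zero and infinity. Since $s\log p=o(n)$, (F3) bounds the left side below by $\|z\|^2/C$. It follows that $\|\Delta\|_1\le C\lambda s$.

The residual $e=\varepsilon-tD-X\Delta$ satisfies the first-order conditions $D'e=0$ and $\|X'e\|_\infty\le n\lambda$. Therefore
\[
|V'e|=|\gamma'X'e|\le n\lambda\|\gamma\|_1\le n\lambda\sqrt s .
\]
Expanding $V'e=V'\varepsilon-tV'D-V'X\Delta$ gives
\[
|t|\,\frac{|V'D|}n\le\lambda\sqrt s+\frac{|V'\varepsilon|}n+C\lambda^2s .
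\]
Here $V'D/n\to1$ in probability, $V'\varepsilon/n=O_p(n^{-1/2})$, and $\lambda\sqrt s=(1+\kappa)r_n\to0$. Since $\sqrt n\,r_n\to\infty$, we conclude that $|t|\le(1+\kappa+o_p(1))r_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:double}]
(i) Let $P_S$ be the projection on the columns of $X_S$. Put $\nu=\nu_0+n$ and
\[
\Psi_S=I_2+W'W-\tfrac n{n+1}W'P_SW .
\]
By conjugacy, $S$ has posterior weight proportional to $|\Psi_S|^{-\nu/2}$. Given $S$, the posterior of $\Sigma$ is Inverse-Wishart$(\nu,\Psi_S)$. The posterior of the effect given $S$ is then the law of
\begin{equation}\label{eq:t}
\frac{\Psi_{S,12}}{\Psi_{S,22}}+\frac{|\Psi_S|^{1/2}}{\sqrt\nu\,\Psi_{S,22}}\,t_\nu ,
\end{equation}
where $t_\nu$ is a Student variable; see \citet[Lemma 1]{dl}.

Apply to $\Psi_S$ the change of basis $(Y,D)\mapsto(Y-\alpha D,D)$, and call the result $\widetilde\Psi_S$. This leaves the determinant and the $(2,2)$ entry unchanged, and subtracts $\alpha$ from the location in \eqref{eq:t}. Put
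\[
E=(\varepsilon,V),\qquad A_S=(I-P_S)X(\beta,\gamma),\qquad H=s\log p .
\]
There are at most $p^{2s}$ sets $S$. By a $\chi^2$ tail bound and a union bound, with probability tending to one, the projection of $E$ on the span of $(X_S,X\beta,X\gamma)$ has squared norm at most $CH$ for every $S$. With probability tending to one we also have $\|X(\beta,\gamma)\|^2\le Cn$, and the eigenvalues of $E'E/n$ lie in $[1/4,2]$. On these events, uniformly in $S$,
\[
\widetilde\Psi_S=E'E+A_S'A_S+O\big(H+\sqrt H\,\|A_S\|\big).
\]
The remainder is $o(n)$, and $\|A_S\|^2\le Cn$. Hence
\[
n\big(\log|\widetilde\Psi_S|-\log|E'E|\big)\ge\|A_S\|^2/C-CH .
\]
For a set $S$ that contains the supports of $\beta$ and $\gamma$, we have $A_S=0$ and the left side is at most $CH$. So if $C_1$ is a large enough constant, the sets with $\|A_S\|^2>C_1H$ have total posterior weight at most $p^{2s}e^{-3H}\to0$.

For every other set, $\widetilde\Psi_S=E'E+O(H)$. The law \eqref{eq:t} then has location $\alpha+\varepsilon'V/V'V+O_p(H/n)$ and scale $(1+o_p(1))\sigma/\sqrt n$, uniformly in $S$. Both claims follow.

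(ii) On $\Theta_1$, the mean of $D'X^j/n$ is $m/\sqrt s$ on the support $S$ of $\gamma$ and zero elsewhere. Here $m=1$ in design (G), and $m$ is the constant from the proof of Lemma~\ref{lem:lf} in design (B). The summands are sub-exponential. By Bernstein's inequality, the selected set differs from $S$ with probability at most $2p\exp(-n/(Cs))$, which tends to zero if $c_0$ is small.

With probability tending to one, the procedure thus agrees with least squares on $(D,X_S)$. Given $(D,X)$, that estimator is normal with mean $\alpha$ and variance $\sigma^2/D'(I-P_S)D$, and its $t$ interval is exact. Finally, write $V=D-\E[D\mid X]$. Then
\[
D'(I-P_S)D\ge\|V\|^2-V'P_SV+2\,\E[D\mid X]'(I-P_S)V=\|V\|^2-O_p(s+\sqrt n).
\]
Since $s=o(n)$ and $\|V\|^2/n$ is bounded away from zero in probability, the variance is $O_p(1/n)$.
\end{proof}

\end{document}
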